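\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
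\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\setdef}[2]{\{#1 : #2\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}
\title{\LARGE \bf Choosing the Barrier Function: Exact Limits to the Exponential\\ Stability of Safety Filters for Linear Systems and a Safe Half-Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines when a \textit{safety filter} based on a control barrier function (CBF) can preserve the global exponential stability of a given linear controller. We consider a linear system with unconstrained inputs and a safe half-space whose interior contains the origin. With the usual affine CBF, the filtered system can diverge even if the constraint is minimum phase. We keep the nominal controller and the safe set, and treat the barrier function as the design variable. Global exponential stability is then attainable if and only if the constraint has no nonnegative real zero along the input direction used by the filter. With several inputs, the design also adjusts the weight of the filter, preserving that direction. Nonreal zeros are no obstacle, wherever they lie: the supremum of the attainable decay rates is set by the nominal poles and the real zeros. The barrier function can be taken smooth and uniformly close to the affine one. For a single input, global asymptotic stability is attainable if and only if there is no positive real zero.
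\end{abstract}

\section{Introduction}

In many applications, from flight control to robotics, a state constraint must be enforced on a system whose controller has already been designed. \textit{Safety filters} based on control barrier functions (CBFs)~\cite{AXGT} do this by projecting the nominal input onto the inputs that satisfy a barrier inequality. The projection guarantees safety but can destroy stability, creating spurious equilibria, limit cycles and unbounded trajectories~\cite{RAT,MCDC,CTSS}.

The basic case of a linear system with one affine constraint was analyzed by Mestres, Mousavi and Ames~\cite{MMA}. The closed loop has a nominal mode with matrix $\bA_0$ and an active mode with matrix $\tilde\bA$, whose spectrum consists of the negated barrier slopes and the zeros of the constraint. They prove that the origin is globally exponentially stable (GES) if the two modes share a quadratic Lyapunov function, and that some trajectories diverge if $\tilde\bA$ has a positive real eigenvalue. They leave open the systems in between, including those with nonreal zeros in the right half-plane and those with two stable modes but no common quadratic Lyapunov function. Divergence occurs in both classes.

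Later work treats stability margins~\cite{margins}, several constraints~\cite{multi}, full relative degree~\cite{LCS}, planar regions of attraction~\cite{Kiss}, and linear gains that satisfy the barrier inequality everywhere~\cite{MMOA}. With one input, such a gain is stabilizing only if the constraint is minimum phase, a property that is also central in~\cite{CTSS}. We know of no general guarantee of global stability for single-input safety filters that allows zeros in the open right half-plane.

A half-space has many barrier functions besides the affine one. Chen, Mestres, Cort\'es and Dall'Anese~\cite{CMCD} asked how the closed loop depends on such a choice. They showed that neither the equilibria nor the dynamics on the boundary of the safe set depend on it. Here we show that global stability does, and we find exactly how much can be gained.

We make four contributions, all for a stabilizing linear nominal controller, unconstrained inputs, and one half-space with the origin in its interior. First, we define a number $s_*$, the largest among the real parts of the nominal poles and the \emph{real} zeros, and show that no barrier function gives a decay rate above $-s_*$. Second, and this is the main result, we show that if $s_*<0$, every rate below $-s_*$ is attained globally by a smooth barrier function that is uniformly close to the affine one. With several inputs we also change the weight of the filter, in a way that leaves the affine filter unchanged. Third, for one input we obtain global asymptotic stability when $s_*=0$. For such systems the divergence test of~\cite{MMA} thus detects exactly the failures that no barrier function can repair. Fourth, we reduce the choice of the weight to a linear matrix inequality (LMI), and show that with one input a safety filter can stabilize whenever any safe controller can.

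The special role of real modes under one-sided constraints is classical when the controller is unrestricted~\cite{Brammer,Smirnov,HC}; see also~\cite[Remark 3]{MMOA}. What is new is that the controller can be the pointwise minimum-norm filter of a prescribed gain. Our proof uses positive multiples of polynomials, as in the design of nonovershooting responses~\cite{DB}, and contractive convex sets~\cite{BM}. The oscillation that we add to the barrier function is inspired by convex integration~\cite{Gromov} and vibrational control~\cite{Meerkov}.

\section{Background}

This section fixes notation, recalls safety filters and states the problem.

\subsubsection*{Notation}
Vectors and matrices are in bold, $\ball$ is the closed Euclidean unit ball, and $a^+=\max\{a,0\}$. The support function of a compact convex set $\Kc$ is $\sigma_\Kc(\bp)=\max_{\bxi\in\Kc}\bp^\top\bxi$, and $\sigma_j$ abbreviates $\sigma_{\Kc_j}$. A hat denotes a Laplace transform. The constant $C$ may change from line to line.

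Consider the system $\dot\bx=\bA\bx+\bB\bu$, with $\bx\in\real^n$ and $\bu\in\real^m$, the nominal controller $-\bK\bx$, and the safe set
\begin{align*}
\Cc=\setdef{\bx\in\real^n}{h_0(\bx)\ge0},\qquad h_0(\bx)=\bc^\top\bx+d.
\end{align*}
The following assumption holds throughout.

\begin{assumption}\label{as:main}
$d>0$, $\bB^\top\bc\neq\zero$, and $\bA_0=\bA-\bB\bK$ is Hurwitz.
\end{assumption}

Remark~\ref{rem:degree} reduces higher relative degrees to this case. For a function $U$ we write $L_0U=\nabla U^\top\bA_0\bx$.

A \emph{barrier function} is a $C^1$ function $h:\real^n\to\real$ that has the same sign as $h_0$ at every point and satisfies $\nabla h\ne\zero$ on $\partial\Cc$. Given $h$, an extended class $\Kc$ function $\bar\alpha$ and a constant weight $\bG\succ0$, the safety filter is
\begin{align}\label{eq:qp}
\bu^*(\bx)=\ &\arg\min_{\bu}\ (\bu+\bK\bx)^\top\bG(\bu+\bK\bx)\\
&\ \text{s.t. }\ \nabla h(\bx)^\top(\bA\bx+\bB\bu)+\bar\alpha(h(\bx))\ge0.\notag
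\end{align}
We only consider triples $(h,\bar\alpha,\bG)$ for which~\eqref{eq:qp} is feasible on $\Cc$. With $\bM=\bB\bG^{-1}\bB^\top$, the closed loop is
\begin{align}\label{eq:cl}
\dot\bx=\bA_0\bx+\frac{(-L_0h-\bar\alpha(h))^+}{\nabla h^\top\bM\nabla h}\,\bM\nabla h,
\end{align}
where the fraction is zero whenever its numerator is. We say that~\eqref{eq:cl} has \emph{decay rate} $\lambda>0$ on a set if, for some $C$, every trajectory starting in that set satisfies $\norm{\bx(t)}\le Ce^{-\lambda t}\norm{\bx(0)}$.

Let $\theta=\bc^\top\bM\bc$. We call $\bb=\bM\bc/\theta$ the \emph{direction} of the weight. Note that $\bc^\top\bb=1$. We write $L_\bb U=\nabla U^\top\bb$. The \emph{affine filter} uses $h=h_0$ and $\bar\alpha(h)=\alpha h$, with $\alpha>0$. It gives
\begin{align}\label{eq:affine}
\dot\bx=\bA_0\bx+\bb\,(-\eta(\bx))^+,\qquad \eta(\bx)=\bw^\top\bx+\alpha d,
\end{align}
where $\bw=(\bA_0+\alpha\bI)^\top\bc$. This system depends on $\bG$ only through $\bb$, and its active mode has matrix $\tilde\bA=\bA_0-\bb\bw^\top$. Let $\Oc$ be the set of states whose nominal trajectory satisfies $h_0>0$ and $\eta>0$ for all $t\ge0$. The affine filter never acts on these trajectories.

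Define the monic polynomials
\begin{align*}
q(s)=\det(s\bI-\bA_0),\qquad Z(s)=\bc^\top\mathrm{adj}(s\bI-\bA_0)\bb,
\end{align*}
and let $H(s)=Z(s)/q(s)=\bc^\top(s\bI-\bA_0)^{-1}\bb$. By the \emph{zeros} we mean the roots of $Z$, which are the invariant zeros of $(\bA_0,\bb,\bc^\top)$. From
\begin{align}\label{eq:return}
1+\bw^\top(s\bI-\bA_0)^{-1}\bb=(s+\alpha)H(s)
\end{align}
we get $\det(s\bI-\tilde\bA)=(s+\alpha)Z(s)$, as in~\cite{MMA}. Let
\begin{align*}
s_*=\max\big(\setdef{\mathrm{Re}\,s}{q(s)=0}\cup\setdef{s\in\real}{Z(s)=0}\big).
\end{align*}
Then $H(s)>0$ for real $s>s_*$. Moreover, $s_*<0$ exactly when $\tilde\bA$ has no eigenvalue in $[0,\infty)$.

We also use $\bPi=\bI-\bb\bc^\top$ and $\bS=\bPi\bA_0$. The kernel of $\bS$ is spanned by $\bx_e=-\bA_0^{-1}\bb$, and $\bc^\top\bx_e=H(0)$. Along $\dot\bx=\bA_0\bx+\bb v$, the variables $y=\bc^\top\bx$ and $\bz=\bPi\bx$ satisfy
\begin{align}\label{eq:z}
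\bx=\bz+\bb y,\qquad \dot\bz=\bS(\bz+\bb y).
\end{align}

\begin{remark}\longthmtitle{Higher relative degree}\label{rem:degree}
If the constraint has relative degree $r>1$, the high-order construction of~\cite{XB} sets $h_i=\dot h_{i-1}+\alpha_ih_{i-1}$, with $\alpha_i>0$, and filters with $h_{r-1}$. This function is affine, is positive at the origin and has relative degree one~\cite[Section II]{MMA}. Our results therefore apply with $h_{r-1}$ in place of $h_0$. The matrix $\tilde\bA$ is then the one in~\cite{MMA}, and $-\alpha_1,\dots,-\alpha_{r-1}$ are among the zeros. Any barrier function for $\{h_{r-1}\ge0\}$ keeps the same set $\bigcap_{i<r}\{h_i\ge0\}$ invariant when its filter is locally Lipschitz.\hfill$\bullet$
\end{remark}

\begin{problem}\label{prob}
Given $\bA$, $\bB$, $\bK$ and $\Cc$, decide whether some triple $(h,\bar\alpha,\bG)$ makes the origin of~\eqref{eq:cl} GES, and find the supremum of the attainable decay rates.
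\end{problem}

\section{Obstructions at the Boundary}

We begin with what the barrier function cannot change. The next result combines the divergence argument of~\cite[Section IV-B]{MMA} with the invariance of the boundary dynamics observed in~\cite{CMCD}.

\begin{proposition}\longthmtitle{Limits for every barrier function}\label{prop:obstruction}
Consider any $h$, any $\bar\alpha$ and any weight with direction $\bb$. If~\eqref{eq:cl} has decay rate $\lambda$ on $\Cc$, then $\lambda\le-s_*$. If $s_*>0$, then~\eqref{eq:cl} has an unbounded trajectory in $\partial\Cc$.
\end{proposition}
\begin{proof}
The filter is inactive near the origin, so $\lambda\le-\mathrm{Re}\,s$ for every root $s$ of $q$. We may thus assume that $s_*$ exceeds these real parts, so that $H(s_*)=0$. The vector $\be=(s_*\bI-\bA_0)^{-1}\bb$ then satisfies
\begin{align*}
\bc^\top\be=0,\qquad\bc^\top\bA_0\be=-1,\qquad\bS\be=s_*\be.
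\end{align*}
Since $\bc^\top\bS=\zero$ and $\real^n=\mathrm{Im}\,\bS^n\oplus\ker\bS^n$, there is $\bx_0\in\ker\bS^n$ with $\bc^\top\bx_0=-d$. The curve
\begin{align*}
\bx_R(t)=e^{\bS t}\bx_0+Re^{s_*t}\be
\end{align*}
lies in $\partial\Cc$, and its first term is polynomial in $t$.

On $\partial\Cc$ the gradient of $h$ is a positive multiple of $\bc$, so~\eqref{eq:cl} reads $\dot\bx=\bS\bx$ wherever $\bc^\top\bA_0\bx\le0$. Hence $\bx_R$ is a trajectory as long as $Re^{s_*t}\ge\bc^\top\bA_0e^{\bS t}\bx_0$. This holds on any given interval $[0,T]$ for large $R$. Letting $R\to\infty$ gives $e^{s_*T}\le Ce^{-\lambda T}$ for all $T$, so $\lambda\le-s_*$. If $s_*>0$, one large $R$ works for all $t\ge0$.
\end{proof}

Nonreal zeros do not cause this kind of divergence, because the correction in~\eqref{eq:affine} cannot change sign. We make this precise with Landau's theorem~\cite[Ch.~II, Theorem 5b]{Widder}: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform.

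\begin{lemma}\longthmtitle{Nonnegative corrections}\label{lem:landau}
Let $\dot\bx=\bA_0\bx+\bb v$ on $[0,\infty)$, with $v\ge0$ locally integrable and $y=\bc^\top\bx$ bounded.
\begin{enumerate}
\item[(a)] If $s_*\le0$, then $\sup_t y(t)\ge0$.
\item[(b)] If $0<\lambda<\min\{\alpha,-s_*\}$ and $|y(t)|\le Ce^{-\alpha t}$, then $e^{\lambda t}\bx(t)\to\zero$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:z}, $\bx$ grows at most exponentially. So does the integral of $v=\dot y-\bc^\top\bA_0\bx$. For large $\mathrm{Re}\,s$ we therefore have
\begin{align}\label{eq:laplace}
\hat v(s)=\frac{\hat y(s)-\bc^\top(s\bI-\bA_0)^{-1}\bx(0)}{H(s)}.
\end{align}
Put $s_1=0$ in case (a) and $s_1=\max\{s_*,-\alpha\}$ in case (b). The right side of~\eqref{eq:laplace} is meromorphic on $\mathrm{Re}\,s>s_1$ and has no real pole there. By Landau's theorem, $\hat v$ converges and~\eqref{eq:laplace} holds on that half-plane.

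In case (a), $H(s)\hat v(s)\ge0$ for $s>0$, so $\hat y(s)$ is bounded below as $s\downarrow0$. The claim follows from $\hat y(s)\le(\sup y)/s$. In case (b), $e^{\lambda t}v$ is integrable and $\bA_0+\lambda\bI$ is Hurwitz, which gives the claim.
\end{proof}

\section{Stability of the Origin}

\subsection{Global Exponential Stability}

Our main result shows that Proposition~\ref{prop:obstruction} is sharp.

\begin{theorem}\longthmtitle{GES at every rate below $-s_*$}\label{thm:main}
Suppose that $s_*<0$. Let $0<\lambda<\min\{\alpha,-s_*\}$, let $\varepsilon>0$, and let $\Dc\subset\Oc$ be compact. There are a $C^\infty$ barrier function $h$ and a weight $\bG'$ with direction $\bb$, equal to $\bG$ if $m=1$, for which the filter with $\bar\alpha(h)=\alpha h$ has the following properties.
\begin{enumerate}
\item $|h-h_0|\le\varepsilon$ on $\real^n$, and $h=h_0$ near $\{h_0\le0\}$.
\item $\bu^*$ is defined and locally Lipschitz on $\real^n$, and $\norm{\bu^*(\bx)}\le C\norm{\bx}$.
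\item The filter never acts on trajectories that start in $\Dc$.
\item The closed loop has decay rate $\lambda$ on $\real^n$.
\end{enumerate}
\end{theorem}

In particular, GES is attainable with direction $\bb$ if and only if $\tilde\bA$ has no eigenvalue in $[0,\infty)$. In that case the supremum of the decay rates is $-s_*$.

The proof has two parts. We first build a Lyapunov function that decreases if the state is pushed along $+\bb$ on a certain set $\Qc$. We then add a small, fast ripple to $h_0$ near $\Qc$. As the state crosses the ripple, the filter acts where $h$ would fall steeply and does nothing where $h$ rises. The net effect is the required push.

Call a compact convex set $\Kc$ \emph{$(\lambda,\kappa)$-viable} if there is $\bar\nu$ with the following property: whenever $\bxi\in\Kc$ and $\bp^\top\bxi=\sigma_\Kc(\bp)$, some $\nu\in[0,\bar\nu]$ satisfies
\begin{align}\label{eq:viable}
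\nu+\bw^\top\bxi\ge\kappa,\qquad\bp^\top\big((\bA_0+\lambda\bI)\bxi+\bb\nu\big)\le0.
\end{align}
We obtain such sets from the theorem of Poincar\'e and P\'olya~\cite[Section 2.24]{HLP}: if a real polynomial $f$ is positive on $[0,\infty)$, then $(1+\varsigma)^Jf(\varsigma)$ has nonnegative coefficients for all large $J$. Part (b) below is used only in Section~\ref{sec:zero}.

\begin{lemma}\longthmtitle{Viable sets}\label{lem:viable}
\begin{enumerate}
\item[(a)] If $0<\lambda<\min\{\alpha,-s_*\}$, some $(\lambda,1)$-viable set contains $\zero$.
\item[(b)] If $s_*=0$ and $\kappa>0$, some $(0,-\kappa)$-viable set contains $\ball$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first reduce the problem to finding one input. Let $\nu(t)\ge0$ be an exponential polynomial, and consider the solutions of $\dot\bxi=\bA_0\bxi+\bb\nu$ from a given set of initial states. Suppose that $e^{\lambda t}(\bxi,\nu)$ is uniformly bounded and that $e^{\lambda t}(\nu+\bw^\top\bxi)\ge\kappa'$ for all $t\ge0$. The vector formed by $e^{\lambda t}\bxi$, $e^{\lambda t}\nu$ and enough derivatives of the latter is bounded and solves an autonomous linear equation. The closed convex hull of its values is thus compact and forward invariant, and it satisfies the same affine inequalities. Let $\Kc$ be the projection of this hull on the first $n$ coordinates. From each point of $\Kc$ starts a projected solution that stays in $\Kc$. Differentiating it at $t=0$ shows that $\Kc$ is $(\lambda,\kappa')$-viable.

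Set $\lambda=0$ in case (b). Write $Z(s)=s^kZ_1(s)$ with $Z_1(0)\ne0$, so that $k=0$ in case (a). Choose $\lambda_1\in(\lambda,\alpha)$ such that $\bA_0+\lambda_1\bI$ is Hurwitz and $Z_1>0$ on $[-\lambda_1,\infty)$. Put $\varsigma=s+\lambda_1$. For large $J$, both
\begin{align*}
P=\frac{(1+\varsigma)^Jq(s)}{\varsigma^{J+n}},\qquad
\tilde P=\frac{(1+\varsigma)^J(s+\alpha)Z_1(s)}{\varsigma^{J+n-k}}
\end{align*}
are finite sums $1+\sum_{i\ge1}a_i\varsigma^{-i}$ with $a_i\ge0$. As transfer functions, they map a nonnegative input to an output that is at least as large. By~\eqref{eq:return}, the transfer function from $\nu$ to $\nu+\bw^\top\bxi$ is $(s+\alpha)H$, and
\begin{align*}
(s+\alpha)HP=(s/\varsigma)^k\tilde P.
\end{align*}

For (a), take $\bxi(0)=\zero$ and $\hat\nu=P/(s+\lambda)$. Then $\nu\ge0$ and $e^{\lambda t}(\bxi,\nu)$ is bounded. The signal $\nu+\bw^\top\bxi$ has transform $\tilde P/(s+\lambda)$, so it is at least $e^{-\lambda t}$.

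For (b), choose $C_0$ with $|\bw^\top e^{\bA_0t}\bxi(0)|\le C_0e^{-\lambda_1t}$ for all $\bxi(0)\in\ball$. For $0<\epsilon<\lambda_1$ take
\begin{align*}
\hat\nu=\frac{C_0P}{\varsigma}\Big(\frac{\varsigma}{s+\epsilon}\Big)^k.
\end{align*}
This input is bounded, and it is nonnegative because $\varsigma/(s+\epsilon)=1+(\lambda_1-\epsilon)/(s+\epsilon)$. The forced part of $\nu+\bw^\top\bxi$ has transform $\hat g(s)\,(s/(s+\epsilon))^k$, where $\hat g=C_0\tilde P/\varsigma$. Here $g$ is integrable and $g\ge C_0e^{-\lambda_1t}$. The impulse response of $(s/(s+\epsilon))^k-1$ is $\epsilon\psi(\epsilon t)$ for a fixed bounded function $\psi$. Hence $\nu+\bw^\top\bxi\ge-\epsilon\norm{\psi}_\infty\norm{g}_1$, which is at least $-\kappa$ for small $\epsilon$.
\end{proof}

The claims of Theorem~\ref{thm:main} are invariant under linear changes of the state. We may therefore assume that
\begin{align}\label{eq:coordinates}
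\bx^\top\bA_0\bx\le-\lambda_1\norm{\bx}^2\quad\text{for some }\lambda_1>\lambda.
\end{align}
Let $\Kc_0$ be the convex hull of the origin and the nominal trajectories from $\Dc$. It is compact and invariant for the nominal system, and $h_0,\eta>0$ on it. Choose $\rho\in(0,1]$ and $\beta>0$ such that $\rho\norm{\bw}\le1$ and
\begin{align}\label{eq:S0}
h_0\ge4\beta,\quad\eta\ge4\alpha\beta\quad\text{on }\ \Sc_0=\Kc_0+\rho\ball.
\end{align}
The set $\Sc_0$ is also invariant for the nominal system. Put $\Omega=\Cc\setminus\mathrm{Int}(\Sc_0)$, and note that $\norm\bx\ge\rho$ outside $\mathrm{Int}(\Sc_0)$. Finally, fix a smooth nonincreasing $\zeta:\real\to\real$ that vanishes on $[3\beta,\infty)$ and has $\zeta'(2\beta)=-1-\norm\bb/\rho$.

\begin{lemma}\longthmtitle{A one-sided Lyapunov function}\label{lem:U}
Under the hypotheses of Theorem~\ref{thm:main}, there are a function $U:\Omega\to\real_{\ge0}$, a closed set $\Qc\subset\Omega\cap\{h_0\ge2\beta\}$ and constants $\delta,L,U_0>0$ such that, with $W=\lambda(U-U_0)^++\delta\norm\bx$:
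\begin{enumerate}
\item[(i)] $\nabla U$ is bounded and uniformly continuous, and $\norm\bx/L\le1+U\le L\norm\bx$.
\item[(ii)] At each $\bx\in\Omega$ there is $v_*$ with $(-\eta)^+\le v_*\le L\norm\bx$ and $L_0U+v_*L_\bb U\le-W$.
\item[(iii)] On $\Qc$ we have $L_\bb U\le-\delta$, $\mathrm{dist}(\bx,\Sc_0)\ge\delta$ and $\norm{\bS\bx}\ge\delta\norm\bx$.
\item[(iv)] If $\bx\in\Omega\setminus\Qc$ and $h_0\ge2\beta$, then $L_0U\le-W$. If in addition $h_0=2\beta$, then $\bc^\top\bA_0\bx\ge\delta\norm\bx$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\Kc_1$ be the set from Lemma~\ref{lem:viable}(a), and define
\begin{align}\label{eq:V}
V(\bx)=\max_{\norm\bp=1}\frac{\bp^\top\bx-\sigma_0(\bp)-\rho}{\sigma_1(\bp)+\rho},\quad U=V+\zeta(h_0).
\end{align}
The function $V$ is $(1/\rho)$-Lipschitz, and $V<0$ exactly on $\mathrm{Int}(\Sc_0)$. For $l\ge0$, comparing support functions gives $\{V\le l\}=\Kc_0+l\Kc_1+(1+l)\rho\ball$.

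Suppose that $V(\bx)=l\ge0$, and write $\bx=\bxi_0+l\bxi_1+(1+l)\rho\be$ with $\bxi_i\in\Kc_i$ and $\be\in\ball$. Any maximizer $\bp$ in~\eqref{eq:V} has $\bp^\top\bx=\sigma_0(\bp)+l\sigma_1(\bp)+(1+l)\rho$. This forces $\bp=\be$, so the maximizer is unique, and
\begin{align}\label{eq:decomp}
\bx=\bxi_0+l\bxi_1+(1+l)\rho\bp,\qquad\bp^\top\bxi_i=\sigma_i(\bp).
\end{align}
If $l=0$, we choose $\bxi_1$ so that this holds. In particular, $(1+l)\rho\le\norm\bx\le C(1+l)$. By Danskin's theorem, $\nabla V=\bp/(\sigma_1(\bp)+\rho)$.

After division by $\norm\bx$, the quotient in~\eqref{eq:V} depends continuously on the parameter $(\bx/\norm\bx,1/\norm\bx)$. Its maximizer is still unique when the second entry is zero, by the same argument applied to $\Kc_1+\rho\ball$. Therefore
\begin{align}\label{eq:Gamma}
\nabla V(\bx)=\Gamma(\bx/\norm\bx,1/\norm\bx),\qquad\bx\in\Omega,
\end{align}
where $\Gamma$ is continuous on the compact closure of this set of parameters. This proves (i).

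\emph{Decrease.} Take $\nu$ from~\eqref{eq:viable} for the pair $(\bxi_1,\bp)$ and set $v_*=l\nu$. Then $0\le v_*\le\bar\nu V\le C\norm\bx$. By~\eqref{eq:S0},
\begin{align}\label{eq:slack}
\eta(\bx)+v_*&=\eta(\bxi_0+\rho\bp)+l(\nu+\bw^\top\bxi_1+\rho\bw^\top\bp)\notag\\
&\ge3\alpha\beta.
\end{align}
Thus $v_*\ge(-\eta)^+$. Moreover, $\bc^\top\bA_0\bx+v_*=\eta+v_*-\alpha h_0$ is nonnegative wherever $\zeta'(h_0)\ne0$. Hence $\zeta(h_0)$ does not increase along $\bA_0\bx+\bb v_*$.

The invariance of $\Kc_0$ gives $\bp^\top\bA_0\bxi_0\le0$. Together with~\eqref{eq:viable} and~\eqref{eq:coordinates}, this yields
\begin{align*}
\bp^\top(\bA_0\bx+\bb v_*)&\le-\lambda l\sigma_1(\bp)-\lambda_1(1+l)\rho\\
&\le-\lambda l(\sigma_1(\bp)+\rho)-(\lambda_1-\lambda)(1+l)\rho.
\end{align*}
So there is $\mu>0$ such that, on $\Omega$,
\begin{align}\label{eq:decrease}
L_0U+v_*L_\bb U\le-\lambda V-\mu\norm\bx.
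\end{align}
Since $\bc^\top\bx_e=H(0)>0$, the segment $\Cc\cap\setdef{-R\bx_e}{R\ge0}$ is compact. Take $U_0$ larger than $\zeta(0)$ and than the values of $U$ on this segment. Then (ii) holds for every $\delta\le\mu/2$.

\emph{The set $\Qc$.} Define
\begin{align*}
\Qc=\ &\setdef{\bx\in\Omega}{h_0\ge2\beta,\ L_0U\ge-W}\\
&\cup\setdef{\bx}{h_0=2\beta,\ \bc^\top\bA_0\bx\le\delta\norm\bx},
\end{align*}
so that (iv) holds. On the first set,~\eqref{eq:decrease} gives $v_*L_\bb U\le-\mu\norm\bx/2$. Since $v_*\le\bar\nu V\le C\norm\bx$ and $\nabla U$ is bounded, both $-L_\bb U$ and $V$ have positive lower bounds there. On the second set, $L_\bb U\le-1$ and the distance to $\Sc_0$ is at least $2\beta/\norm\bc$. Thus, for some $\delta_0>0$ independent of $\delta$,
\begin{align}\label{eq:delta0}
L_\bb U\le-\delta_0,\quad\mathrm{dist}(\bx,\Sc_0)\ge\delta_0\quad\text{on }\Qc.
\end{align}

It remains to prove that $\norm{\bS\bx}\ge\delta\norm\bx$ on $\Qc$ when $\delta$ is small. Otherwise there are $\delta_j\to0$ and points $\bx_j$ of the corresponding sets $\Qc$ with $\bx_j/\norm{\bx_j}\to\pm\bx_e/\norm{\bx_e}$. At a point $R\bx_e\in\Omega$ we have $\bA_0\bx=-R\bb$, so~\eqref{eq:decrease} gives
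\begin{align}\label{eq:ray}
(v_*-R)\,L_\bb U(R\bx_e)<0.
\end{align}

Suppose the sign is positive. The points $R\bx_e\in\Omega$ with $R>0$ form a half-line on which $h_0>d$, so that $\nabla U=\nabla V$. By~\eqref{eq:ray}, $L_\bb V$ does not vanish on this half-line. It is positive at the endpoint, where $V=0$ and hence $v_*=0$. So it is positive on the whole half-line. By~\eqref{eq:Gamma}, $\liminf L_\bb U(\bx_j)\ge0$, which contradicts~\eqref{eq:delta0}.

Suppose the sign is negative. Since $\bx_j\in\Cc$, the sequence is bounded, and a subsequence converges to some $R\bx_e\in\Omega$ with $R<0$. At this point $U<U_0$ and $\bc^\top\bA_0\bx=-R>0$, and~\eqref{eq:ray} gives $L_0U=-RL_\bb U<0$. Hence $\bx_j\notin\Qc$ for large $j$ along the subsequence, a contradiction.
\end{proof}

The bound on $\norm{\bS\bx}$ says that $\bz$ keeps moving on $\Qc$. We use a ripple in $\bz$ that rises along every line. Let
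\begin{align*}
\Phi(\bz)=\textstyle\sum_{i=1}^n2^{-i}\sin z_i.
\end{align*}

\begin{lemma}\longthmtitle{Ripple}\label{lem:ripple}
For each compact $\mathcal E\subset\real^n\setminus\{\zero\}$ there is $\Lambda>0$ with the following property. For all $\bz\in\real^n$ and $\be\in\mathcal E$ there are $0\le s_1<s_2\le\Lambda$ with $\Phi(\bz+s_2\be)-\Phi(\bz+s_1\be)>2^{-n}$.
\end{lemma}
\begin{proof}
Fix $(\bz,\be)$ and let $i$ be the first index with $e_i\ne0$. Choose $0\le s_1<s_2$ at which $\sin(z_i+se_i)$ equals $-1$ and $1$, respectively. The increment of $\Phi$ is at least $2(2^{-i}-\sum_{j>i}2^{-j})=2^{1-n}$. The same $s_1,s_2$ therefore work near $(\bz,\be)$. Periodicity in $\bz$ and compactness give a uniform $\Lambda$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
\emph{Step 1: the filter.} By Lemma~\ref{lem:U}(i) and (iii), there is $r_0>0$ such that all points within distance $3r_0$ of $\Qc$ lie outside $\Sc_0$ and satisfy $h_0>\beta$ and $L_\bb U<0$. Mollifying an indicator function gives a smooth $a:\real^n\to[0,1]$ with bounded gradient that equals one within $r_0$ of $\Qc$ and is supported within $3r_0$ of $\Qc$.

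Enlarge $L$ so that $L\ge\norm{\bA_0^\top\bc}+1$ and $|\eta|\le L\norm\bx$ on $\Omega$. Take $\Lambda$ from Lemma~\ref{lem:ripple} for $\mathcal E=\{\delta\le\norm\be\le\norm\bS\}$, and put $N=2^n\Lambda(2L+1)$. For $\omega>1$ define
\begin{align}\label{eq:h}
h(\bx)&=h_0(\bx)-\frac N\omega\,a(\bx)\,\Phi(\omega\bPi\bx),\\
(\bG')^{-1}&=\frac1\omega\bG^{-1}+\Big(1-\frac1\omega\Big)\frac{\bG^{-1}\bB^\top\bc\bc^\top\bB\bG^{-1}}{\theta}.\notag
\end{align}
We show that these work for large $\omega$. The terms $O(\cdot)$ and $o(1)$ below refer to $\omega\to\infty$ and are uniform in the state.

The new weight gives $\bM'=\omega^{-1}\bM+(1-\omega^{-1})\theta\bb\bb^\top$. Thus $\bM'\bc=\bM\bc$, so the direction is $\bb$. If $m=1$, then $\bG'=\bG$. When $N/\omega<\min\{\varepsilon,\beta\}$, the function $h$ is a barrier function and satisfies claim 1. Its gradient is
\begin{align*}
\nabla h=\bc-Na\,\bPi^\top\nabla\Phi(\omega\bPi\bx)+O(1/\omega).
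\end{align*}
Since $\bPi\bb=\zero$, we get $L_\bb h=1+O(1/\omega)$. It follows that $\bM'\nabla h=\theta\bb+O(1/\omega)$ and $\nabla h^\top\bM'\nabla h=\theta+O(1/\omega)$. So the filter is defined and locally Lipschitz on $\real^n$, and~\eqref{eq:cl} becomes
\begin{align}\label{eq:approx}
\dot\bx&=\bA_0\bx+\bb v+O(\norm\bx/\omega),\\
v&=\big(-\eta(\bx)+Na(\bx)\nabla\Phi(\omega\bPi\bx)^\top\bS\bx\big)^+.\notag
\end{align}
The remainder vanishes outside the support of $a$. Because $-\eta\le\norm\bw\norm\bx$, the quantities $v$, $\dot\bx$ and $\bu^*$ are $O(\norm\bx)$. This proves claim 2. The filter is inactive on the invariant set $\Sc_0\supset\Dc$, which proves claim 3 and gives decay rate $\lambda$ on $\Sc_0$.

\emph{Step 2: the average push on $\Qc$.} Suppose that $\bx(t_0)=\bx_0\in\Qc$. Put $\tau=\Lambda/(\omega\norm{\bx_0})$, and call $[t_0,t_0+\tau]$ a \emph{block}. During a block, $\bx(t)-\bx_0=O(1/\omega)$, and so $a=1$. Set $s=\omega\norm{\bx_0}(t-t_0)$ and $\be=\bS\bx_0/\norm{\bx_0}\in\mathcal E$. Applying $\bPi$ to~\eqref{eq:approx} removes $v$ and gives $\bPi\dot\bx=\bS\bx_0+O(\norm{\bx_0}/\omega)$. Therefore
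\begin{align}\label{eq:phase}
\omega\bPi\bx(t)=\omega\bPi\bx_0+s\be+O(1/\omega),
\end{align}
and consequently
\begin{align*}
\frac{v}{\norm{\bx_0}}\ge N\Big(\frac{d}{ds}\Phi(\omega\bPi\bx_0+s\be)\Big)^+-L-O(1/\omega).
\end{align*}
By Lemma~\ref{lem:ripple}, the first term on the right has mean at least $N2^{-n}/\Lambda=2L+1$ over the block. The mean $\bar v$ of $v$ thus satisfies $\bar v\ge L\norm{\bx_0}\ge v_*(\bx_0)$. Moreover,
\begin{align}\label{eq:increment}
\bx(t_0+\tau)-\bx_0=\tau\big(\bA_0\bx_0+\bb\bar v+O(\norm{\bx_0}/\omega)\big).
\end{align}
Multiplying by $\bc^\top$ shows that $h_0$ is larger at the end of the block than at its start. Since $L_\bb U(\bx_0)<0$, Lemma~\ref{lem:U}(i) and (ii) give
\begin{align}\label{eq:block}
\frac{U(\bx(t_0+\tau))-U(\bx_0)}{\tau}\le-W(\bx_0)+o(1)\norm{\bx_0}.
\end{align}

\emph{Step 3: trajectories from $\{h_0\ge2\beta\}$.} Let $\bx\in\Omega\setminus\Qc$ with $h_0\ge2\beta$. If $L_\bb U\le0$, then $v\ge0$ and Lemma~\ref{lem:U}(iv) give
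\begin{align}\label{eq:free}
\dot U\le-W+O(\norm\bx/\omega).
\end{align}
If $L_\bb U>0$, then $\bx$ is outside the support of $a$. In that case $v=(-\eta)^+\le v_*$, and~\eqref{eq:free} follows from Lemma~\ref{lem:U}(ii). If $h_0(\bx)=2\beta$, then Lemma~\ref{lem:U}(iv) also gives $\dot h_0>0$.

Follow a trajectory from $\Omega\cap\{h_0\ge2\beta\}$ until it reaches $\Sc_0$. Start a block whenever the state is in $\Qc$ and no block is running. Blocks do not accumulate, because the state is bounded on bounded time intervals. Outside the blocks we have $h_0\ge2\beta$, by Step 2 and the last observation.

Let $\bar U(t)$ equal $U(\bx(t))$ outside the blocks, and interpolate linearly on each block. Then $\bar U\ge0$ and $\bar U-U=O(1/\omega)$. For large $\omega$, inequalities~\eqref{eq:block} and~\eqref{eq:free} give, almost everywhere,
\begin{align*}
\dot{\bar U}\le-\lambda(\bar U-U_0)^+-\delta\rho/2.
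\end{align*}
Hence $\bar U(t)\le U_0+e^{-\lambda t}\bar U(0)$, and the trajectory reaches $\Sc_0$ by time $\lambda^{-1}\log(1+\bar U(0))+2(U_0+1)/(\delta\rho)$. Until it does, Lemma~\ref{lem:U}(i) gives $1\le Ce^{-\lambda t}\norm{\bx(0)}$, and so
\begin{align*}
\norm{\bx(t)}\le C(1+e^{-\lambda t}\norm{\bx(0)})\le Ce^{-\lambda t}\norm{\bx(0)}.
\end{align*}
Together with Step 1, this gives decay rate $\lambda$ on $\{h_0\ge2\beta\}$.

\emph{Step 4: the region $\{h_0\le2\beta\}$.} We claim that there is $T$ such that, for all large $\omega$, no trajectory satisfies
\begin{align}\label{eq:stay}
h_0(\bx(t))\le2\beta,\quad e^{\lambda t}\norm{\bx(t)}\ge\tfrac12\norm{\bx(0)}\quad\text{on }[0,T].
\end{align}
Otherwise there are such trajectories $\bx_j$ with $T_j,\omega_j\to\infty$. Divide $\bx_j$ and the corresponding $v_j$ by $\norm{\bx_j(0)}\ge\rho$. By the linear growth bounds, along a subsequence the states converge locally uniformly, the inputs converge weakly on bounded intervals, and $1/\norm{\bx_j(0)}\to\vartheta\ge0$. The limit solves $\dot\bx=\bA_0\bx+\bb v$ with $v\ge0$, and $e^{\lambda t}\norm{\bx(t)}\ge1/2$ for all $t\ge0$.

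Each $\bx_j$ satisfies $\dot h\ge-\alpha h$, and $h=h_0$ wherever either is negative. Hence $h_0(\bx_j(t))\ge-\norm\bc\norm{\bx_j(0)}e^{-\alpha t}$. In the limit,
\begin{align*}
-\vartheta d-\norm\bc e^{-\alpha t}\le\bc^\top\bx(t)\le-\vartheta(d-2\beta).
\end{align*}
Recall that $d\ge4\beta$. If $\vartheta>0$, these bounds contradict Lemma~\ref{lem:landau}(a). If $\vartheta=0$, Lemma~\ref{lem:landau}(b) gives $e^{\lambda t}\bx(t)\to\zero$, again a contradiction. This proves the claim.

Thus, while a trajectory stays in $\{h_0\le2\beta\}$, the quantity $e^{\lambda t}\norm{\bx(t)}$ halves within time $T$ of any given instant. By linear growth, it stays below $C\norm{\bx(0)}$. If the trajectory reaches $h_0=2\beta$, Step 3 applies from that time on. This proves claim 4.
\end{proof}

\subsection{A Zero at the Origin}\label{sec:zero}

The borderline case $s_*=0$ arises, for instance, when the velocity of a double integrator is bounded on one side. Proposition~\ref{prop:obstruction} rules out GES. With one input, asymptotic stability is still attainable.

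\begin{theorem}\longthmtitle{Global asymptotic stability}\label{thm:zero}
Suppose that $m=1$ and $s_*=0$. Let $\alpha,\varepsilon>0$ and let $\Dc\subset\Oc$ be compact. There is a $C^\infty$ barrier function $h$ with $|h-h_0|\le\varepsilon$ for which the filter with $\bar\alpha(h)=\alpha h$ is defined and locally Lipschitz on $\real^n$, never acts on trajectories from $\Dc$, and makes the origin globally asymptotically stable.
\end{theorem}
\begin{proof}
\emph{Step 1: a Lyapunov function.} Use~\eqref{eq:coordinates} with $\lambda=0$, and define $\Kc_0,\rho,\beta,\Sc_0,\Omega,\zeta$ as before. For $j\ge1$, Lemma~\ref{lem:viable}(b) gives a $(0,-2^{-j}\alpha\beta)$-viable set $\Kc_j\supset\ball$. For $l\ge0$ put $\chi_j(l)=\int_0^l(1-|s-j+1|)^+ds$. Then $0\le\chi_j\le1$ and $\sum_j\chi_j'=1$, and locally only finitely many $\chi_j$ are nonzero. Let
\begin{align*}
D(\bx,l)=\max_{\norm\bp=1}\Big(\bp^\top\bx-\sigma_0(\bp)-\sum_{j\ge1}\chi_j(l)\sigma_j(\bp)\Big).
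\end{align*}
Where $D>0$, it is the distance from $\bx$ to $\Kc_0+\sum_j\chi_j(l)\Kc_j$, and the maximizer $\bp$ is unique. There $D$ is $C^1$, with $\nabla_\bx D=\bp$ and $\partial_lD\le-1$. The equation $D(\bx,V(\bx))=\rho$ therefore defines a proper $C^1$ function $V\ge0$ on $\Omega$. Its gradient is a positive multiple of $\bp$, of norm at most one.

As in~\eqref{eq:decomp}, $\bx=\bxi_0+\sum_j\chi_j\bxi_j+\rho\bp$ with $\bp^\top\bxi_j=\sigma_j(\bp)$, where $\chi_j=\chi_j(V(\bx))$. Take $\nu_j$ from~\eqref{eq:viable} and set $v_*=\sum_j\chi_j\nu_j\ge0$. This quantity is locally bounded, vanishes on $\partial\Sc_0$, and satisfies $\eta+v_*\ge3\alpha\beta$ by~\eqref{eq:S0}. With $U=V+\zeta(h_0)$, the argument following~\eqref{eq:slack} gives $v_*\ge(-\eta)^+$ and
\begin{align}\label{eq:decrease0}
L_0U+v_*L_\bb U\le-W,\qquad W=\lambda_1\rho\norm{\nabla V}>0.
\end{align}

Since $H(0)=0$, we have $h_0=d$ on $\ker\bS$. Inequality~\eqref{eq:ray} still holds, and as before it shows that $L_\bb U(R\bx_e)$ has the sign of $R$. Thus $L_0U<0$ on $\Omega\cap\ker\bS$. It follows that the closed set
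\begin{align*}
\setdef{\bx\in\Omega}{h_0\ge2\beta,\ L_0U\ge0}\cup\{h_0=2\beta\}
\end{align*}
is contained in the open set
\begin{align*}
\mathcal G=\setdef{\bx\notin\Sc_0}{h_0>\beta,\ L_\bb U<0,\ \bS\bx\ne\zero}.
\end{align*}
Let $\Qc\subset\mathcal G$ be a closed neighborhood of the former, relative to $\{h_0\ge2\beta\}$.

\emph{Step 2: one ripple per shell.} Let $\Qc_j=\Qc\cap\{j-1\le\norm\bx\le j\}$. Choose a smooth $a_j:\real^n\to[0,1]$ that equals one near $\Qc_j$ and has compact support in $\mathcal G\cap\{j-\frac32<\norm\bx<j+\frac12\}$. Define $\varphi_0=0$ and
\begin{align*}
h=h_0-\sum_{j\ge1}\varphi_j,\qquad\varphi_j(\bx)=\frac{N_j}{\omega_j}a_j(\bx)\Phi(\omega_j\bPi\bx).
\end{align*}
Take $\Lambda_j$ from Lemma~\ref{lem:ripple} for $\mathcal E=\bS\Qc_j$, and put $\tau_j=\Lambda_j/\omega_j$. We will choose all the $N_j$ first, and then the $\omega_j$ in increasing order of $j$. We require
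\begin{gather*}
N_j/\omega_j\le2^{-j}\min\{\varepsilon,\beta\},\qquad 2N_{j+1}/\omega_{j+1}\le\tau_j,\\
(N_j/\omega_j)(1+\norm\bb)\sup\norm{\nabla a_j}\le2^{-j-1}.
\end{gather*}
Then $h$ is a smooth barrier function with $|h-h_0|\le\varepsilon$ and $L_\bb h\ge1/2$, and the filter is inactive on $\Sc_0$. Since $m=1$, the closed loop is exactly $\dot\bx=\bA_0\bx+\bb v$ with $v\ge0$ locally Lipschitz. On each bounded set, $v$ has a bound that does not depend on the $\omega_i$.

Consider a block of length $\tau_j$ from $\bx_0\in\Qc_j$. For large $\omega_j$, the state moves by less than $1/2$ and stays where $a_j=1$. Only $\varphi_{j-1},\varphi_j,\varphi_{j+1}$ can be nonzero there. As in~\eqref{eq:phase}, Lemma~\ref{lem:ripple} gives a subinterval on which $\varphi_j$ rises by at least $2^{-n-1}N_j/\omega_j$. The constraint $\dot h\ge-\alpha h$ and the bound $\dot\varphi_{j-1}\ge-|L_0\varphi_{j-1}|-v$ imply
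\begin{align*}
2v\ge\dot\varphi_j+\dot\varphi_{j+1}-C_j.
\end{align*}
Here $C_j$ depends on $N_{j-1}$, but on no other $N_i$ and on no $\omega_i$. Integrate over the subinterval, and use $v\ge0$ and $2\sup|\varphi_{j+1}|\le\tau_j$. The mean $\bar v$ over the block then satisfies
\begin{align*}
2\bar v\ge2^{-n-1}N_j/\Lambda_j-1-C_j.
\end{align*}
Choose $N_1,N_2,\dots$ in turn so that this forces
\begin{align*}
\bar v\ge1+\sup_{\Qc_j}\big(v_*+|\bc^\top\bA_0\bx|\big).
\end{align*}
By~\eqref{eq:decrease0} and the expansion~\eqref{eq:increment}, we can then take each $\omega_j$ so large that, over every block from $\Qc_j$, $h_0$ increases and $U$ drops by at least $\tau_jW(\bx_0)/2$.

\emph{Step 3: convergence.} Mark blocks along a trajectory from $\Omega\cap\{h_0\ge2\beta\}$ as before. Outside the blocks, $h_0\ge2\beta$ because $\Qc$ contains $\{h_0=2\beta\}$. There we also have $\dot U\le\max\{L_0U,-W\}$, by the two cases used for~\eqref{eq:free}. This bound is negative, uniformly on bounded subsets of $(\Omega\cap\{h_0\ge2\beta\})\setminus\Qc$. Since $U$ is proper, the trajectory is bounded. The interpolated value $\bar U$ therefore decreases at a uniform rate, and the trajectory reaches $\Sc_0$ in finite time.

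Finally, suppose that a trajectory stays in $\{h_0<2\beta\}$. The inequality $\dot h\ge-\alpha h$ bounds $y$ from below, so the trajectory exists for all time by~\eqref{eq:z}. But $y\le2\beta-d<0$, which contradicts Lemma~\ref{lem:landau}(a). Hence every trajectory enters $\Sc_0$, which is an invariant neighborhood of the origin with nominal dynamics.
\end{proof}

\subsection{Consequences for Design}

With several inputs, the direction $\bb$ is also a design choice. Optimizing over it completes the solution of Problem~\ref{prob}.

\begin{corollary}\longthmtitle{Choice of the weight}\label{cor:lmi}
Let $\lambda\ge0$ be such that $\bA_0+\lambda\bI$ is Hurwitz. Some triple $(h,\bar\alpha,\bG)$ has a decay rate larger than $\lambda$ on $\Cc$ if and only if there is $\bgamma\in\real^m$ with $\bc^\top\bB\bgamma=1$ and
\begin{align}\label{eq:lmi}
Z_{\bgamma}(s):=\bc^\top\mathrm{adj}(s\bI-\bA_0)\bB\bgamma>0\quad\forall s\ge-\lambda.
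\end{align}
In that case such a rate is attainable on $\real^n$.
\end{corollary}
\begin{proof}
Every direction has the form $\bB\bgamma$ with $\bc^\top\bB\bgamma=1$. Conversely, given such a $\bgamma$, let $\bG^{-1}$ be $\bgamma\bgamma^\top$ plus the orthogonal projection onto $(\bB^\top\bc)^\perp$. This weight is positive definite and has direction $\bB\bgamma$. Since $Z_{\bgamma}$ is monic,~\eqref{eq:lmi} says that $s_*<-\lambda$ for this direction. Apply Proposition~\ref{prop:obstruction} and Theorem~\ref{thm:main}.
\end{proof}

Condition~\eqref{eq:lmi} holds exactly when the polynomial $Z_{\bgamma}(t^2-\lambda)-\epsilon$ is a sum of squares for some $\epsilon>0$. This is an LMI in $\bgamma$, $\epsilon$ and a Gram matrix. Taking $\lambda=0$ decides whether GES is attainable, and bisection on $\lambda$ gives the supremum of the rates.

With one input, the zeros are those of $(\bA,\bB,\bc^\top)$ and do not depend on $\bK$ or $\bG$. They limit every safe controller in the same way as they limit the filter.

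\begin{corollary}\longthmtitle{Comparison with arbitrary controllers}\label{cor:single}
Let $m=1$.
\begin{enumerate}
\item[(a)] Suppose that from every point of $\Cc$ some input keeps the state bounded and in $\Cc$. Then, for every stabilizing $\bK$, some barrier function makes the origin of~\eqref{eq:cl} globally asymptotically stable.
\item[(b)] Suppose that these inputs can be chosen so that $\norm{\bx(t)}\le Ce^{-\lambda_0t}\norm{\bx(0)}$, and let $0<\lambda<\lambda_0$. Then, for every $\bK$ with $\bA_0+\lambda\bI$ Hurwitz, some pair $(h,\bar\alpha)$ gives decay rate $\lambda$ on $\real^n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $s$ be a real zero. The matrix $\left(\begin{smallmatrix}\bA-s\bI&\bB\\\bc^\top&0\end{smallmatrix}\right)$ is singular, so there are $\bp\ne\zero$ and $\kappa\ge0$ with $\bp^\top(\bA-s\bI)=\kappa\bc^\top$ and $\bp^\top\bB=0$. Every trajectory in $\Cc$ thus satisfies $\bp^\top\dot\bx\ge s\,\bp^\top\bx-\kappa d$. Starting from $R\,\bPi\bp\in\Cc$, we get
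\begin{align*}
\bp^\top\bx(t)\ge e^{st}\Big(R\norm\bp^2-\kappa d\int_0^te^{-s\tau}d\tau\Big).
\end{align*}
If $s>0$, this is unbounded for large $R$. So $s_*\le0$ in case (a), and Theorem~\ref{thm:main} or~\ref{thm:zero} applies. In case (b), letting $R\to\infty$ gives $s\le-\lambda_0$. Hence $s_*<-\lambda$, and Theorem~\ref{thm:main} applies with any $\alpha>\lambda$.
\end{proof}

\section{Examples}

We return to the two divergent examples that the conditions of~\cite{MMA} do not cover.

The first is the three-state, single-input system in~\cite[Fig.~2, bottom]{MMA}, for which the affine filter with $\alpha=5$ is reported to have unbounded trajectories. The printed data give zeros at approximately $7.7\pm4.4i$, so no stabilizing linear gain satisfies the affine barrier inequality everywhere~\cite[Theorem 5]{MMOA}. There is no real zero, however, and the nominal decay rate is below $5$. By Theorem~\ref{thm:main}, for every rate below the nominal one, a barrier function of the form~\eqref{eq:h} attains that rate globally with the same gain, slope, weight and safe set.

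The second is the two-mass system of Marchese et al., reproduced in~\cite[Section V]{LCS}. Both modes are stable, yet the filtered system diverges. Its constraint has relative degree $n$, so the zeros in Remark~\ref{rem:degree} are just $-\alpha_1,\dots,-\alpha_{n-1}$. Theorem~\ref{thm:main} therefore applies to it, and to every constraint of full relative degree, for all stabilizing gains and all positive slopes. Neither the gain nor the slopes need to be retuned.

\section{Conclusions}

For a linear system, a stabilizing linear gain and a safe half-space with the origin in its interior, we have found the exact limit to the exponential stability of minimum-norm safety filters. Once the barrier function is free, and the weight may be adjusted along with it, this limit depends only on the nominal poles and the real zeros.

These are existence results. The frequency $\omega$ and the overshoot constant may be large, the filtered input oscillates near $\Qc$, and we have not studied input bounds, sampling or measurement noise. The results also do not decide whether a given affine filter is stable. For several inputs, we leave open whether the weight can always be left unchanged and whether Theorem~\ref{thm:zero} still holds. Several simultaneous constraints are a natural next step.

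\end{document}
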